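\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Pseudorandomness Bounds for Permutation Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many strings of length $L$ are needed to estimate, by a plain average and to within $\eps$, the acceptance probability of every permutation automaton with one accepting state and any number of states. Over a fixed alphabet, we prove that the Impagliazzo--Nisan--Wigderson generator achieves this with seed length $O(\log L\cdot\log(1/\eps))$, and that no generator does better. This closes the gap left by Hoza, Pyne and Vadhan. For constant $\eps$ it gives samples of polynomial size, which were not known to exist. The upper bound extends to norm-bounded classes of weighted automata. We also show that the underlying estimate fails for regular automata with eight states.
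\end{abstract}

\section{Introduction}

Weighted finite automata (WFAs) serve both as hypotheses in learning theory and, under the name of read-once branching programs, as models of computation with limited memory. Both subjects look for a small sample of strings on which the average of every automaton in a class is close to its expectation. In learning theory this is uniform convergence. In complexity theory such a sample is a pseudorandom generator, and the logarithm of its size is the seed length.

For norm-bounded WFAs, the Rademacher bounds of Balle and Mohri \cite{BM} show that a random sample works once its size is polynomial in the number of states and the other parameters. Hoza, Pyne and Vadhan \cite{HPV} considered permutation automata with one accepting state and \emph{no} bound on the number of states. Here random samples must be exponentially large. Nevertheless, they proved that the generator of Impagliazzo, Nisan and Wigderson (INW) \cite{INW} has error $\eps$ on binary strings of length $L$ with seed length
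\begin{equation}\label{eq:hpv}
O\big(\log L\cdot(\log\log L+\log(1/\eps))\big).
\end{equation}
They also proved a lower bound $\widetilde\Omega(\log L\cdot\log(1/\eps))$, and showed that \eqref{eq:hpv} is optimal when $\eps\le 1/\log L$. The optimal seed length for larger errors remained open. In particular, for constant $\eps$ it was not known whether any sample of size polynomial in $L$ suffices, explicit or not.

We settle this problem: the optimal seed length is $\Theta(\log L\cdot\log(1/\eps))$, and the INW generator attains it. Our main estimate says that, over $k$ letters, the generator built from expanders with parameter $\lambda$ has error at most $10(k\lambda)^{1/4}$. Neither the length nor the number of states appears in this bound.

Our argument has a parallel in the device by which Balle and Mohri eliminate the number of states. They split each string into a prefix and a suffix, so that a sum over the sample becomes the inner product of a Hankel matrix with a matrix recording the splits. They bound the former in trace norm, and the latter in operator norm through the number of prefix and suffix collisions. We use a similar duality at all dyadic splits for the upper bound, and a similar collision number for the lower bound. The difficulty is that the duality loses $\lambda$ at each of $\log L$ scales, which is the source of $\log\log L$ in \eqref{eq:hpv}. We show that, after a small perturbation, the trace norms of the Hankel blocks that matter have a bounded sum.

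\paragraph{Related Work.}
For permutation automata with $n$ states over two letters, Kouck\'y, Nimbhorkar and Pudl\'ak \cite{KNP} obtained seed length $O_n(\log L\cdot\log(1/\eps))$. De \cite{De} and Steinke \cite{St} made the dependence on $n$ polynomial. Recently Cohen, Doron and Goldgraber \cite{CDG} reached $O(\log L\cdot\log(n/\eps))$ by combining forward and backward weights. That result and \eqref{eq:hpv} are the closest to ours. Both follow from Theorem~\ref{thm:seed}, which replaces $n$ by the number of accepting states. For regular automata, Braverman, Rao, Raz and Yehudayoff \cite{BRRY} obtained $O(\log L\cdot(\log\log L+\log(n/\eps)))$. Limits on analyses of INW that use only spectral expansion are proved in \cite{HPV2,CDG}.

Other estimators have been studied for an unbounded number of states. Signed weights improve the dependence on $\eps$ \cite{PV1}, but the best bound, due to Cheng and Wu \cite{CW}, still contains the term $\log L\log\log L$. Polynomially many queries suffice for a non-explicit, nonlinear estimator \cite{PV2} and for hitting sets \cite{HPV,BHPP}. Those arguments approximate an automaton from below by a small one, which does not bound a sample average from above.

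Several of our tools have earlier sources. For expanders, the trace-norm duality is the vector form of the expander mixing lemma, familiar from \cite{RV,HPV}. The truncation in Lemma~\ref{lem:track} is that of the Misra--Gries frequent-items summary \cite{MG}, in the form of \cite{ACH}. The potential in that lemma is a variant of those in \cite{LS,BRRY}. Dichotomies like Lemma~\ref{lem:rigid}, with a gap depending on $n$, underlie \cite{KNP,De,St}. The plan of proving that INW is unpredictable and then avoiding the loss in the hybrid argument appears in \cite{FSUV}. What is new is a gap independent of $n$, and its combination with the truncation and the potential.

Sections~\ref{sec:prelim} and~\ref{sec:classes} fix notation and define three classes of automata, which are analyzed in Sections~\ref{sec:P}, \ref{sec:B} and~\ref{sec:G}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:seed} collects the consequences for seed length.

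\section{Preliminaries}\label{sec:prelim}

\subsection{Layered Automata and Hankel Matrices}

Let $\Sigma=\Z_k$ with $k\ge2$, and let logarithms be in base $2$. A \emph{layered WFA} of length $L$ with $n$ states consists of vectors $\alpha,\beta\in\R^n$ and matrices $\A_{t,a}\in\R^{n\times n}$ for $t\in[L]$ and $a\in\Sigma$. It computes
\[
f(x)=\alpha^\top\A_{1,x_1}\cdots\A_{L,x_L}\,\beta,\qquad x\in\Sigma^L .
\]
Ordinary WFAs are the case where $\A_{t,a}$ does not depend on $t$. We write $x_I$ for the restriction of $x$ to an interval $I$, and $x_{<t}$ for its first $t-1$ letters. If $u$ is a string occupying an interval, $\A_u$ denotes the product of the corresponding matrices. Thus $f(uv)=\ip{\A_u^\top\alpha}{\A_v\beta}$, and these numbers form the \emph{Hankel block} of $f$ at the split between $u$ and $v$.

The indicator vector of $K\subseteq[n]$ is $\one_K$. For a random vector $\xi$ we put $\sigma(\xi)=(\E\norm{\xi-\E\xi}_2^2)^{1/2}$. This is a seminorm, and $\sigma(\xi)^2\le\E\norm{\xi-c}_2^2$ for every fixed vector $c$.

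\subsection{Sampling Scenario}

A \emph{sample} is a list $S=(x^{(1)},\dots,x^{(m)})$ of strings in $\Sigma^L$, possibly with repetitions. Its \emph{seed length} is $\log m$. We write $\E_S$ for the average over $S$ and $\E_U$ for the average over $\Sigma^L$. The \emph{discrepancy} of a class $\cF$ on $S$ is
\[
\Delta_S(\cF)=\sup_{f\in\cF}\big|\E_S f-\E_U f\big| .
\]

Let $\lambda>0$. A \emph{$\lambda$-expander} is a regular bipartite multigraph on two copies of $[m]$ such that $\norm{\Gamma-\mathbf J}_{\mathrm{op}}\le\lambda$. Here $\Gamma$ is the biadjacency matrix divided by the degree, and all entries of $\mathbf J$ equal $1/m$.

The INW construction starts from the list $S_0$ of the $k$ letters. Given $S_j$, it takes a $\lambda$-expander on the indices of $S_j$, and lets $S_{j+1}$ contain the concatenation $x^{(i)}x^{(i')}$ once for each edge $(i,i')$. We call $S_h$ a \emph{$\lambda$-expander sample} of length $L=2^h$. By regularity, the restriction of a random string of $S_h$ to a dyadic interval of length $2^j$ is distributed as a random string of $S_j$. In particular, each letter is uniform.

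The next lemma resembles the duality argument of \cite[Section 6]{BM}, with $\Gamma-\mathbf J$ in place of their matrix of random signs.

\begin{lemma}\label{lem:split}
Let $u,v$ be the two halves of a random string of $S_{j+1}$. For all vector-valued functions $\xi=\xi(u)$ and $\eta=\eta(v)$,
\[
\big|\E\ip\xi\eta-\ip{\E\xi}{\E\eta}\big|\le\lambda\,\sigma(\xi)\,\sigma(\eta).
\]
\end{lemma}
\begin{proof}
Let $S_j=(x^{(1)},\dots,x^{(m)})$. Let $\mathbf X$ and $\mathbf Y$ have rows $\xi(x^{(i)})-\E\xi$ and $\eta(x^{(i)})-\E\eta$, and form the centered Hankel block $\mathbf H=\mathbf X\mathbf Y^\top$. Since $\ip{\mathbf J}{\mathbf H}=0$, the left side equals $|\ip{\Gamma-\mathbf J}{\mathbf H}|/m$. This is at most $\lambda/m$ times the trace norm of $\mathbf H$, and that norm is at most $\norm{\mathbf X}_{\mathrm F}\norm{\mathbf Y}_{\mathrm F}=m\,\sigma(\xi)\sigma(\eta)$.
\end{proof}

\section{Classes of Automata}\label{sec:classes}

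In all three classes, the length $L$ and the alphabet are understood.

\subsection{The Class $\cP$}

The class $\cP$ consists of the functions computed by layered WFAs, with any number of states, in which $\alpha,\beta$ are standard basis vectors and every $\A_{t,a}$ is a permutation matrix. These are the unbounded-width permutation branching programs with a single accepting vertex of \cite{HPV}.

\subsubsection{Examples}\label{sec:examples}

Let $g_1,\dots,g_L,g$ lie in any group, finite or infinite. The indicator of $g_1^{x_1}\cdots g_L^{x_L}=g$ on $\{0,1\}^L$ belongs to $\cP$. Indeed, take as states $g$ and all partial products. Each transition is injective on the states reachable at its layer, so it extends to a permutation.

The \emph{matching tests} of \cite{HPV} also belong to $\cP$. Let $I$ be an interval with halves $J,J'$ of length $\ell$, and let $\pi$ be a bijection of $\Sigma^\ell$. The automaton has state set $\Z_k^\ell$ and starts at $0$. It adds $x_J$ one coordinate at a time, applies $\pi$, subtracts $x_{J'}$, and accepts at $0$. It accepts exactly when $x_{J'}=\pi(x_J)$, which has uniform probability $k^{-\ell}$.

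\subsection{The Class $\cB_{p,q}$}

For $p,q\in[1,\infty]$, the class $\cB_{p,q}$ is given by the layered WFAs, with any number of states, such that $\norm\alpha_p\le1$, $\norm\beta_q\le1$, and every row and every column of every $\A_{t,a}$ has $\ell_1$ norm at most $1$. Weights may be negative. The conditions defining $\cB_{1,1}$ say that the automaton lies in the unit ball of every one of the weight norms of \cite[Section 3.1]{BM}. This class contains $\cP$, as well as the automata with doubly stochastic transitions and one accepting state.

\subsection{The Class $\cG_n$}

The class $\cG_n$ is given by the deterministic layered automata over $\{0,1\}$ with $n$ states and one accepting state that are \emph{regular}: in each layer, every state has exactly two incoming transitions. Unlike in $\cP$, these two transitions may carry the same letter.

\section{Discrepancy of $\cP$}\label{sec:P}

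This section contains our main estimate.

\begin{theorem}\label{thm:main}
Every $\lambda$-expander sample $S$, of any length, satisfies
\[
\Delta_S(\cP)\le 10\,(k\lambda)^{1/4}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that a block of the sample moves a set of states either deterministically or with a definite amount of randomness. We then use this to follow the state distribution by vectors of bounded total fluctuation. Applied forwards, this shows that no automaton in $\cP$ predicts the next letter. Applied backwards, it reduces the theorem to such predictions.

Call a random $n\times n$ permutation matrix $\M$ \emph{$\gamma$-rigid} if
\[
\E\norm{\M\one_K-\one_{K'}}_1\in\{0\}\cup[\gamma,\infty)\qquad\text{for all }K,K'\subseteq[n].
\]
Then $\M^\top$ is also $\gamma$-rigid, because $\norm{\M^\top\one_K-\one_{K'}}_1=\norm{\one_K-\M\one_{K'}}_1$. We will use repeatedly that the $\ell_1$ distance between indicator vectors equals their squared $\ell_2$ distance.

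\begin{lemma}\label{lem:rigid}
Let $\lambda\le1/3$ and $\gamma=1/(2k)$. For any $2^j$ layers of permutation matrices and a random string $x$ of $S_j$, the matrix $\A_x$ is $\gamma$-rigid.
\end{lemma}
\begin{proof}
For $j=0$, the expectation in question is an average of $k$ nonnegative integers, so it is $0$ or at least $1/k$. Assume the claim for $j$, and let $uv$ be a random string of $S_{j+1}$. Fix $K,K'$ and put $\xi=\A_u^\top\one_{K'}$ and $\eta=\A_v\one_K$. These are random indicator vectors, and
\[
\E\norm{\A_u\A_v\one_K-\one_{K'}}_1=\E\norm{\xi-\eta}_1=\E\norm{\xi-\eta}_2^2 .
\]
If $\xi$ is constant, the claim follows from the rigidity of $\A_v$. If $\eta$ is constant, it follows from that of $\A_u^\top$.

Suppose that neither is constant. Put $b_i=\min\{\E\xi_i,1-\E\xi_i\}\in[0,1/2]$ and $K''=\{i:\E\xi_i>1/2\}$. Then $\sum_i b_i=\E\norm{\xi-\one_{K''}}_1$. This is positive, hence at least $\gamma$ by the rigidity of $\A_u^\top$. It follows that
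\[
\sigma(\xi)^2=\sum_i b_i(1-b_i)\ge\gamma(1-\gamma)\ge\tfrac34\gamma .
\]
Indeed, if some $b_i\ge\gamma$ then that term alone is large enough, and otherwise every factor $1-b_i$ exceeds $1-\gamma$. The same bound holds for $\sigma(\eta)^2$. By Lemma~\ref{lem:split},
\begin{align*}
\E\norm{\xi-\eta}_2^2&\ge\sigma(\xi)^2+\sigma(\eta)^2-2\lambda\,\sigma(\xi)\sigma(\eta)\\
&\ge(1-\lambda)\big(\sigma(\xi)^2+\sigma(\eta)^2\big)\ge\tfrac23\cdot\tfrac32\gamma=\gamma.\qedhere
\end{align*}
\end{proof}

The next lemma involves only the individual distributions of the matrices $\M_j$. No independence is assumed.

\begin{lemma}\label{lem:track}
Let $\M_1,\dots,\M_s$ be $\gamma$-rigid, let $p_0$ be a standard basis vector, and let $w\ge1$ be an integer. There are nonrandom vectors $p_1,\dots,p_s$ such that the residuals $r_j=\E[\M_j]p_{j-1}-p_j$ are entrywise nonnegative and
\begin{align}
\sum_{j=1}^s\norm{r_j}_\infty&\le 1/w,\label{eq:a}\\
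\sum_{j=1}^s\E\norm{(\M_j-\E\M_j)p_{j-1}}_1&\le4w,\label{eq:b}\\
\sum_{j=1}^s\sigma(\M_jp_{j-1})&\le2w/\sqrt\gamma.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Let $\tau_j$ be the $(w+1)$th largest entry of $\E[\M_j]p_{j-1}$, or $0$ if $n\le w$. Obtain $p_j$ from that vector by subtracting $\tau_j$ from every entry and replacing negative entries by $0$. Then $p_j$ is nonnegative with at most $w$ nonzero entries, and the entries of $r_j$ lie in $[0,\tau_j]$. If $\tau_j>0$, at least $w+1$ of them equal $\tau_j$. Since $\E\M_j$ is doubly stochastic,
\[
(w+1)\tau_j\le\norm{r_j}_1=\norm{p_{j-1}}_1-\norm{p_j}_1 .
\]
Summing over $j$ gives \eqref{eq:a}.

For a nonnegative vector $p$, define
\[
N_i(p)=\max_{|K|\le i}\ip{\one_K}{p},\qquad\Phi(p)=\sum_{i=1}^wN_i(p).
\]
Each $N_i$ is monotone, sublinear and invariant under permutations. In particular, $N_i(\E[\M_j]p)\le N_i(p)$.

Fix $j$ and write $\M=\M_j$. Decompose $p_{j-1}$ into its level sets: $p_{j-1}=\sum_l c_l\one_{K_l}$, where $c_l>0$, the $K_l$ are nested, and $1\le|K_l|\le w$. Because the sets are nested, $\Phi(p_{j-1})=\sum_lc_l\Phi(\one_{K_l})$. Let $K_l'$ index $|K_l|$ largest entries of $\E[\M]\one_{K_l}$, and put $d_l=\E\norm{\M\one_{K_l}-\one_{K_l'}}_1$. With $i=|K_l|$ we have
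\[
d_l=2\big(N_i(\one_{K_l})-N_i(\E[\M]\one_{K_l})\big)\le2\big(\Phi(\one_{K_l})-\Phi(\E[\M]\one_{K_l})\big).
\]
Sublinearity and then monotonicity of $\Phi$ give
\begin{equation}\label{eq:drop}
\sum_lc_ld_l\le2\big(\Phi(p_{j-1})-\Phi(\E[\M]p_{j-1})\big)\le2\big(\Phi(p_{j-1})-\Phi(p_j)\big).
\end{equation}

Comparing both $\M\one_{K_l}$ and its mean with $\one_{K'_l}$ shows that $\E\norm{(\M-\E\M)\one_{K_l}}_1\le2d_l$. Also $\sigma(\M\one_{K_l})\le\sqrt{d_l}\le d_l/\sqrt\gamma$, since $d_l$ is $0$ or at least $\gamma$. By the triangle inequality, the $j$th terms of \eqref{eq:b} and \eqref{eq:c} are therefore at most $2\sum_lc_ld_l$ and $\gamma^{-1/2}\sum_lc_ld_l$. The right sides of \eqref{eq:drop} sum over $j$ to at most $2\Phi(p_0)=2w$, which proves both bounds.
\end{proof}

From now on, fix a $\lambda$-expander sample $S$ and an automaton computing some $f\in\cP$.

\begin{lemma}\label{lem:next}
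Let $\lambda\le1/3$ and $t\in[L]$. Let $g\colon\Sigma\to\R^n$ satisfy $\E_a g(a)=0$, where $a$ is a uniform letter. For every integer $w\ge1$,
\[
\big|\E_S[\alpha^\top\A_{x_{<t}}\,g(x_t)]\big|\le\Big(\frac1w+3k\lambda w\Big)\E_a\norm{g(a)}_1 .
\]
\end{lemma}
\begin{proof}
Put $G=\E_a\norm{g(a)}_1$, so that $\E_a\norm{g(a)}_2^2\le kG^2$. Descend the tree of dyadic intervals from $[L]$ to $\{t\}$. Each time the path enters a right half, record the left half. This gives consecutive dyadic intervals $J_1,\dots,J_s$ that partition $[t-1]$. The sibling of $J_j$ contains $J_{j+1},\dots,J_s$ and $t$.

For a random string $x$ of $S$ and $0\le j\le s$, let
\[
\eta_j=\A_{x_{J_{j+1}}}\cdots\A_{x_{J_s}}\,g(x_t),\qquad y_j=\E_S\eta_j .
\]
The letter $x_t$ is uniform and permutations preserve norms. Hence $y_s=0$, $\norm{y_j}_1\le G$ and $\sigma(\eta_j)\le\sqrt k\,G$. The quantity to be bounded is $|\ip\alpha{y_0}|$.

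By Lemma~\ref{lem:rigid}, the matrices $\M_j=\A_{x_{J_j}}^\top$ are $1/(2k)$-rigid. Apply Lemma~\ref{lem:track} to them with $p_0=\alpha$. We have $\ip{p_{j-1}}{y_{j-1}}=\E_S\ip{\M_jp_{j-1}}{\eta_j}$. Here the first vector depends only on the letters in $J_j$, and the second only on those in its sibling. Lemma~\ref{lem:split}, applied to the parent of $J_j$, gives
\[
\big|\ip{p_{j-1}}{y_{j-1}}-\ip{p_j+r_j}{y_j}\big|\le\lambda\,\sigma(\M_jp_{j-1})\sqrt k\,G .
\]
Moreover $|\ip{r_j}{y_j}|\le\norm{r_j}_\infty G$. Summing over $j$ and using $y_s=0$, \eqref{eq:a} and \eqref{eq:c}, we obtain
\[
|\ip\alpha{y_0}|\le G/w+\lambda\cdot2w\sqrt{2k}\cdot\sqrt k\,G\le(1/w+3k\lambda w)\,G.\qedhere
\]
\end{proof}

We can now finish the proof. Put $\eps=10(k\lambda)^{1/4}$. We may assume $\eps<1$, so that $\lambda\le1/3$. Let
\[
w'=\lceil2/\eps\rceil\le3/\eps,\qquad w=\lceil48/\eps^2\rceil\le49/\eps^2 .
\]
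Apply Lemma~\ref{lem:track} with parameter $w'$ and initial vector $\beta$ to the matrices $\A_{L,a},\dots,\A_{1,a}$, in this order, with $a$ uniform. These are rigid by the case $j=0$ of Lemma~\ref{lem:rigid}. Name the resulting vectors $\beta_L=\beta,\beta_{L-1},\dots,\beta_0$, and set
\[
g_t(b)=(\A_{t,b}-\E_a\A_{t,a})\beta_t,\qquad\rho_t=\E_a[\A_{t,a}]\beta_t-\beta_{t-1}.
\]
Then $\E_ag_t(a)=0$ and $\rho_t\ge0$. By \eqref{eq:a} and \eqref{eq:b}, $\sum_t\norm{\rho_t}_\infty\le1/w'$ and $\sum_t\E_a\norm{g_t(a)}_1\le4w'$.

Since $\A_{t,x_t}\beta_t-\beta_{t-1}=g_t(x_t)+\rho_t$, telescoping gives, for \emph{every} $x\in\Sigma^L$,
\[
f(x)=\alpha^\top\beta_0+\sum_{t=1}^L\alpha^\top\A_{x_{<t}}\,g_t(x_t)+\sum_{t=1}^L\alpha^\top\A_{x_{<t}}\,\rho_t .
\]
The $t$th term of the last sum is an entry of $\rho_t$. That sum therefore always lies in $[0,1/w']$, and its averages under $S$ and $U$ differ by at most $1/w'$. The first sum has mean zero under $U$, and Lemma~\ref{lem:next} bounds its mean under $S$. Hence
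\[
|\E_Sf-\E_Uf|\le\frac1{w'}+4w'\Big(\frac1w+3k\lambda w\Big)
\le\frac\eps2+\frac{12}\eps\Big(\frac{\eps^2}{48}+\frac{147\,\eps^2}{10^4}\Big)\le\eps .
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Discrepancy of $\cB_{p,q}$}\label{sec:B}

Convexity and interpolation carry the estimate over to real weights.

\begin{theorem}\label{thm:B}
If $\theta=1/p+1/q-1>0$, then every sample $S$ satisfies
\[
\Delta_S(\cB_{p,q})\le2\,\Delta_S(\cP)^\theta .
\]
\end{theorem}
\begin{proof}
Let $\A$ be a matrix whose rows and columns have $\ell_1$ norm at most $1$. Its entrywise absolute value is dominated by a doubly stochastic matrix. By Birkhoff's theorem, $\A$ is then a convex combination of matrices supported on permutations with entries in $[-1,1]$, and hence of signed permutation matrices.

Given an automaton in $\cB_{p,q}$, put $\mathbf D=\E_S\A_x-\E_U\A_x$. Replace each $\A_{t,a}$ independently by a random signed permutation matrix with that mean. This writes each entry of $\A_x$, as a function of $x$, as an average of entries of products of signed permutation matrices. Each of these is the difference of two functions in $\cP$, computed on the state set $[n]\times\{\pm1\}$. Thus
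\[
\norm{\mathbf D}_{\ell_1\to\ell_\infty}=\max_{i,j}|\mathbf D(i,j)|\le2\Delta_S(\cP),
\]
which settles the case $\theta=1$.

Every $\A_x$ is a contraction on complex $\ell_1$ and $\ell_\infty$. By the Riesz--Thorin theorem, $\norm{\mathbf D}_{\ell_r\to\ell_r}\le2$ for all $r\in[1,\infty]$. For $\theta<1$, let $p'$ be the conjugate exponent of $p$, and define $r\in[1,\infty]$ by $(1-\theta)/r=1/p'$. Then $1/q=\theta+(1-\theta)/r$. A second application of Riesz--Thorin gives $\norm{\mathbf D}_{\ell_q\to\ell_{p'}}\le(2\Delta_S(\cP))^\theta\,2^{1-\theta}$. By H\"older's inequality, this bounds $|\alpha^\top\mathbf D\beta|$.
\end{proof}

Some such restriction on $p,q$ is needed for a bound free of $L$. The case $p=q=2$ includes approximation in spectral norm, for which a constant $\lambda$ does not suffice \cite{HPV2}.

\section{Discrepancy of $\cG_n$}\label{sec:G}

The bound of \cite{BRRY} for regular automata contains the same $\log L\log\log L$ term as \eqref{eq:hpv}. Here the analogue of Theorem~\ref{thm:main} is false. The reason is that a regular automaton can erase a bit with arbitrarily small positive probability.

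\begin{theorem}\label{thm:G}
Let $s\ge1$ and $h\ge h_0$ be integers with $2^{h_0}\ge2s+2$. There is a $2^{-s/2}$-expander sample $S$ of length $2^h$ over $\{0,1\}$ such that
\[
\Delta_S(\cG_8)\ge\tfrac18\big(1-(1-2^{-s})^{h-h_0}\big).
\]
\end{theorem}
\begin{proof}
The states are triples of bits $(z,c,e)$. Consider the following gadget, which reads $2s+2$ bits.
\begin{enumerate}
\item Read $b_0$ and set $c\leftarrow z\oplus b_0$.
\item For $i=1,\dots,s$: read $a_i$ and set $e\leftarrow a_i$; then read $b_i$ and, if $e=1$, set $c\leftarrow b_i$.
\item Ignore one bit and set $z\leftarrow z\oplus c$.
\end{enumerate}
Each layer is regular. If all $a_i$ vanish, the gadget replaces $z$ by $b_0$. Otherwise it replaces $z$ by $z\oplus b_i$, for the last $i$ with $a_i=1$. So on input $u$ it maps the sign $\zeta=(-1)^z$ to $\phi(u)+\psi(u)\zeta$, where $\phi,\psi\in\{0,\pm1\}$ and $\phi\psi=0$. On uniform input, $\E\phi=\E\psi=0$, $\E\phi^2=2^{-s}$ and $\E\psi^2=1-2^{-s}$.

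For $j\ge h_0$ we build a sample $S_j$ and an automaton of length $2^j$ that maps $\zeta$ to $\phi_j+\psi_j\zeta$, with $\psi_j\in\{0,\pm1\}$ and
\begin{equation}\label{eq:inv}
\E_{S_j}\psi_j=0,\qquad\E_{S_j}\psi_j^2=1-\E_{S_j}\phi_j=(1-2^{-s})^{j-h_0}.
\end{equation}
Use complete graphs to form $S_{h_0}$, which is then uniform. The first automaton adds its last input bit to $z$ and does nothing else, so \eqref{eq:inv} holds.

The automaton of length $2^{j+1}$ runs the gadget on the start of the left half $u$, ignores the rest of $u$, and runs the previous automaton on the right half $v$. Thus
\[
\phi_{j+1}(uv)=\phi_j(v)+\phi(u)\psi_j(v),\qquad\psi_{j+1}(uv)=\psi(u)\psi_j(v).
\]
The first $2^{h_0}$ bits of $S_j$ are uniform, so $\phi$ and $\psi$ have the moments above under $S_j$. To form $S_{j+1}$, join each entry $u$ of $S_j$ to each entry $v$ by $1+\phi(u)\psi_j(v)$ edges. Both factors have mean zero, so the graph is regular. The matrix $\Gamma-\mathbf J$ has rank one and norm $(\E\phi^2\,\E\psi_j^2)^{1/2}\le2^{-s/2}$. Using $\phi\psi=0$, we find
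\[
\E\psi_{j+1}=0,\qquad\E\psi_{j+1}^2=(1-2^{-s})\E\psi_j^2,\qquad\E\phi_{j+1}=\E\phi_j+2^{-s}\E\psi_j^2 ,
\]
which gives \eqref{eq:inv} for $j+1$.

Start the final automaton at $(0,0,0)$. It ends with $z=0$ with probability $1/2$ under $U$, and with probability $(1+\E_{S_h}\phi_h)/2$ under $S_h$. One of the four states with $z=0$ accounts for at least a quarter of the difference.
\end{proof}

Consequently, an error bound of $1/16$ for $\cG_8$ that holds for all $\lambda$-expander samples requires $\lambda=O((\log L)^{-1/2})$.

\section{Collision-Based Lower Bounds}\label{sec:lower}

We now turn to arbitrary samples. Balle and Mohri measure a split set of strings by the largest number of them that share a prefix or a suffix. A sample of small discrepancy can put little mass on any set for which this number is small.

\begin{lemma}\label{lem:coll}
Let $I$ be an interval of length $2\ell$. Let $T$ be a set of strings on $I$, at most $D$ of which share any given first half and at most $D$ of which share any given second half. Every sample $S$ satisfies
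\[
\P_S[x_I\in T]\le D\big(\Delta_S(\cP)+k^{-\ell}\big).
\]
\end{lemma}
\begin{proof}
View $T$ as a bipartite graph between first and second halves. Its maximum degree is at most $D$, so by K\H onig's edge-coloring theorem it is a union of $D$ matchings. Extend each matching to a bijection of $\Sigma^\ell$ and apply the matching test of Section~\ref{sec:examples}.
\end{proof}

The following argument uses the halving strategy of \cite{HPV}. Lemma~\ref{lem:coll} lets it run with only a constant-factor loss, also when $\eps>1/\log L$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/8$. If a sample $S$ of $m$ strings has $\Delta_S(\cP)\le\eps$, then
\[
\log m\ge\frac14\Big\lfloor\log\frac{L}{2\log(1/\eps)}\Big\rfloor\log\Big\lfloor\frac1{4\eps}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Put $D=\lfloor1/(4\eps)\rfloor$. For $x$ in $S$, let $c_I(x)$ be the number of entries of $S$ that agree with $x$ on $I$. The entropy of $x_I$ is $H(I)=\E_S\log(m/c_I(x))$, which lies in $[0,\log m]$.

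Let $I$ have halves $J,J'$ and length at least $2\log(1/\eps)$. Let $T$ be the set of restrictions $x_I$, for $x$ in $S$, such that $c_J(x)\le Dc_I(x)$ and $c_{J'}(x)\le Dc_I(x)$. The counts of the distinct extensions of a given half add up to the count of that half. So at most $D$ members of $T$ share it, and Lemma~\ref{lem:coll} gives $\P_S[x_I\in T]\le2D\eps\le1/2$.

The ratios $c_J/c_I$ and $c_{J'}/c_I$ are always at least $1$, and one of them exceeds $D$ when $x_I\notin T$. Therefore
\[
2H(I)-H(J)-H(J')=\E_S\Big[\log\frac{c_J}{c_I}+\log\frac{c_{J'}}{c_I}\Big]\ge\frac12\log D .
\]
Thus one half of $I$ has entropy at most $H(I)-\frac14\log D$. Start from an interval of length $2^{\lfloor\log L\rfloor}$ and pass repeatedly to such a half. We can take one step for each power of two between $2\log(1/\eps)$ and $L$, and the total decrease is at most $\log m$.
\end{proof}

\section{Seed Length and Sample Size Bounds}\label{sec:seed}

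Call a sample of size $m$ \emph{explicit} if its $i$th string can be computed from $i$ and the parameters in space $O(\log(mL))$. We use the following standard fact (see, e.g., \cite{MRSV}). For every $m$ and every $\lambda\in(0,1/2)$ there is a $\lambda$-expander with $m$ vertices on each side and degree $(1/\lambda)^{O(1)}$, whose neighbor function is computable in space $O(\log(m/\lambda))$.

\begin{theorem}\label{thm:seed}
Let $k,L\ge2$ and $0<\eps\le1/8$.
\begin{enumerate}
\item There is an explicit sample with $\Delta_S(\cP)\le\eps$ and seed length $O(\log L\cdot\log(k/\eps))$.
\item For fixed $k$, $L\ge16$ and $\eps\ge2^{-\sqrt L}$, the least seed length of any sample with $\Delta_S(\cP)\le\eps$ is
\[
\Theta\big(\log L\cdot\log(1/\eps)\big).
\]
\item For permutation automata with at most $a$ accepting states and any number of states, there is an explicit sample with discrepancy at most $\eps$ and seed length $O(\log L\cdot\log(ka/\eps))$.
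\item If $\theta=1/p+1/q-1>0$, there is an explicit sample with $\Delta_S(\cB_{p,q})\le\eps$ and seed length $O(\log L\cdot(\log k+\theta^{-1}\log(1/\eps)))$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, take $h=\lceil\log L\rceil$ and $\lambda=(\eps/10)^4/k$, and build $S_h$ from the expanders above. It has $k(1/\lambda)^{O(h)}$ strings. Each letter is found by descending the dyadic tree and evaluating at most one neighbor function per level, so the sample is explicit. Keep the first $L$ letters of each string. Theorem~\ref{thm:main} applies once the automata are padded with identity layers.

The second claim combines the first with Theorem~\ref{thm:lower}. For the third, use error $\eps/a$ and sum over the accepting states. For the fourth, use error $(\eps/2)^{1/\theta}$ and Theorem~\ref{thm:B}.
\end{proof}

For example, one explicit list of $L^{O(\log(1/\eps))}$ binary strings approximates the probability of $g_1^{x_1}\cdots g_L^{x_L}=g$ to within $\eps$, simultaneously for all groups and all choices of elements.

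\section{Conclusion}

Over a fixed alphabet, the smallest sample with discrepancy $\eps$ for permutation automata with one accepting state has size $L^{\Theta(\log(1/\eps))}$, and the INW construction achieves this. Both bounds come from splitting strings into prefixes and suffixes. Trace norms of Hankel blocks give the upper bound, once rigidity and truncation make them summable over scales. Prefix and suffix collisions give the lower bound.

Three questions are not resolved here. We have not optimized the exponent $1/4$ in Theorem~\ref{thm:main}. For growing alphabets, an analysis of INW through spectral expansion alone needs seed length $\Omega(\log L\cdot\min\{\log k,\log\log L\})$ \cite{CDG}, but we do not determine the dependence on $k$ for arbitrary samples. Finally, Theorem~\ref{thm:G} concerns only expander samples, and leaves open whether some explicit generator has seed length $O(\log L)$ for regular automata of constant size.

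\end{document}
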